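# A SHARP THRESHOLD FOR EFFICIENT MAXIMUM LIKELIHOOD ESTIMATION IN NORMAL AND LOGISTIC SCALE MIXTURES

Claude

*Autonomous unpublished manuscript*

We study the maximum likelihood estimator of the centre of a normal or logistic scale mixture. The likelihood is maximized over all mixing distributions on $[m_n,\infty)$, where $m_n\to0$. If the true mixing distribution has finite moments of orders $-3$ and $7$, then the estimator is asymptotically efficient if and only if $\sqrt n\,m_n\to\infty$. Under the same conditions, for $m_n$ of exact order $n^{-1/2}$ it is $\sqrt n$-consistent, but on the logarithmic scale its limiting tails are those of a normal law with twice the efficient variance. For smaller $m_n$ the tails are at least this heavy. For efficiency above the threshold, the order $-3$ may be replaced by $-3/2$.

*AMS subject classifications.* 62G20, 62F12.

*Key words and phrases.* Scale mixture, unbounded likelihood, semiparametric model, profile likelihood, asymptotic efficiency.

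**1. Introduction.** Let $X_1,\dots,X_n$ be a sample from the density $p_\eta(x-\theta)$, where

$$p_\eta(x)=\int\phi_z(x)\,d\eta(z),\qquad \phi_z(x)=\frac1z\,\phi\Big(\frac xz\Big).$$

Throughout, $\phi$ is the standard normal or the logistic density, $\theta$ is real, and $\eta$ is an unknown probability distribution on $(0,\infty)$. The log likelihood

$$L_n(\theta,\eta)=\sum_{i=1}^n\log p_\eta(X_i-\theta)$$

is unbounded, as in a well-known example of Kiefer and Wolfowitz (1956): place $\theta$ at an observation and let one component shrink. We therefore choose constants $m_n>0$ and let $(\hat\theta_n,\hat\eta_n)$ maximize $L_n$ over all $\theta$ and all $\eta$ on $[m_n,\infty)$. A maximizer exists by the usual compactness argument, and any measurable choice will do.

Van der Vaart [(1996), Corollary 6.1] proved efficiency of the maximum likelihood estimator when the scales are known to lie in a fixed interval $[m,M]\subset(0,\infty)$, and suggested that moment conditions could replace this assumption. A valid lower bound is rarely known, so one would like to let it decrease with $n$. How fast may it decrease?

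One might expect the answer to be: almost arbitrarily fast. Van der Vaart's argument rests on the efficient score equation and the unbiasedness of the efficient score, and both hold exactly for every $m_n$. Fully adaptive estimators of the centre exist [Stone (1975)]. In finite mixtures, exponentially small lower bounds preserve consistency [Tanaka and Takemura (2006)]. The closest result is that of Han, Shetty and Shkrob (2026), who treat normal observations with arbitrary scales in $[m,M]$. They bound the error of the maximum likelihood estimator by the Hellinger modulus of the location family at $n^{-1}\mathrm{polylog}(n,M/m)$. Thus $m$ enters only logarithmically. Such bounds cannot decide efficiency.

We show that there is a sharp threshold at $n^{-1/2}$. The reason is that a component of scale $z$ can fit the chance fluctuations of the sample within distance $z$ of $\theta$. This raises the log likelihood by an amount of order one, which varies with $\theta$ on the scale $z$. When $z=O(n^{-1/2})$, it competes with the usual quadratic term.

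The damage can be quantified. Let $I$ be the Fisher information. An error $t/\sqrt n$ arises when an efficient estimator errs by half this amount and a chance cluster pulls the maximum the rest of the way. Each event has probability roughly $\exp(-It^2/8)$. The result is $\exp(-It^2/4)$, against $\exp(-It^2/2)$ for an efficient estimator.

Section 2 states the results, with the moment conditions they need. Section 3 contains preliminaries. Section 4 gives the main tool, a deterministic bound on the mass that a maximizer assigns to small scales. It uses the gradient characterization of Lindsay (1983). Local perturbations of the maximizer are also used by Han, Martínez León and Qian (2026), for Hellinger bounds in normal location and Poisson mixtures. The theorems are proved in Sections 5–7.

**2. The main results.** Let $(\theta_0,\eta_0)$ be the true parameter, and put

$$f=p_{\eta_0},\qquad I=\int\frac{f'^2}{f},\qquad \psi_\eta=-\frac{p_\eta'}{p_\eta},\qquad \Delta_n=\frac1{\sqrt n}\sum_{i=1}^n\psi_{\eta_0}(X_i-\theta_0).$$

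We use one of the conditions

$$\int(z^{-3/2}+z^7)\,d\eta_0(z)<\infty,\tag{2.1}$$

$$\int(z^{-3}+z^7)\,d\eta_0(z)<\infty.\tag{2.2}$$

Both hold if $\eta_0$ has compact support in $(0,\infty)$, and both imply $I<\infty$.

THEOREM 2.1. *Assume* (2.1) *and $m_n\to0$. If $\liminf\sqrt n\,m_n>0$, then $\sqrt n(\hat\theta_n-\theta_0)=O_P(1)$. If $\sqrt n\,m_n\to\infty$, then*

$$\sqrt n(\hat\theta_n-\theta_0)=I^{-1}\Delta_n+o_P(1).$$

THEOREM 2.2. *Assume* (2.2) *and $m_n=O(n^{-1/2})$. Then $\hat\theta_n$ is consistent, but as $t\to\infty$,*

$$\liminf_{n\to\infty}P\big(\sqrt n|\hat\theta_n-\theta_0|>t\big)\ge\exp\big(-(1+o(1))It^2/4\big).\tag{2.3}$$

*If in addition $\liminf\sqrt n\,m_n>0$, then as $t\to\infty$,*

$$\limsup_{n\to\infty}P\big(\sqrt n|\hat\theta_n-\theta_0|>t\big)\le\exp\big(-(1+o(1))It^2/4\big).\tag{2.4}$$

Applying (2.3) along a subsequence gives the threshold.

COROLLARY 2.3. *Assume* (2.2) *and $m_n\to0$. Then $\sqrt n(\hat\theta_n-\theta_0)$ converges in law to $N(0,I^{-1})$ if and only if $\sqrt n\,m_n\to\infty$.*

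Thus consistency and an exact, unbiased efficient score equation do not imply efficiency, even for normally distributed observations.

The exponent $3/2$ in (2.1) is the smallest that guarantees $I<\infty$. Indeed, if $\eta_0$ has density proportional to $z^{1/2}$ on $(0,1)$, then $|f'(x)|$ is of order $|x|^{-1/2}$ near zero. In (2.3) the sequence $m_n$ may decrease arbitrarily fast. For $\sqrt n\,m_n\to0$ we do not determine the exact tails, nor whether the estimator remains $\sqrt n$-consistent.

**3. Empirical processes and consistency.** From now on $\theta_0=0$, $\tau=f(0)$, and (2.1) holds. We write $P_0$ for the law of an observation, $\mathbb P_n$ for the empirical measure, and $\mathbb G_n=\sqrt n(\mathbb P_n-P_0)$. The norm $\|\cdot\|$ is that of Lebesgue $L_2$. Constants, including those in $\lesssim$, depend only on $\phi$ and $\eta_0$ unless stated otherwise.

Both kernels are even, decrease on $(0,\infty)$, and satisfy

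$$|\phi^{(j)}(x)|\lesssim(1+|x|)^j\phi(x)\quad(j=1,2),\qquad \phi(x)\lesssim e^{-|x|/2}\phi(x/2).\tag{3.1}$$

Choose $z_0\le1/2$ and $z_1$ such that $\mathscr N=\{\eta:\eta(2z_0,z_1)>1/2\}$ contains $\eta_0$. This is a weak neighbourhood of $\eta_0$. For $\eta\in\mathscr N$ we have $p_\eta(x)\gtrsim\phi(x/(2z_0))$, so

$$\phi(x/z)/p_\eta(x)\lesssim e^{-|x|/(2z)},\qquad z\le z_0.\tag{3.2}$$

By (3.1) and Jensen's inequality, $|\psi_\eta^{(j-1)}|\lesssim\int z^{-j}(1+|x|/z)^j\phi_z\,d\eta/p_\eta$. Hence, for $\eta\in\mathscr N$,

$$|\psi_\eta^{(j-1)}(x)|\lesssim(1+|x|)^j+\int_{z\le z_0}z^{-j-1}e^{-|x|/(4z)}\,d\eta(z),\qquad j=1,2.\tag{3.3}$$

Also $f$ is bounded and $\|f'\|\lesssim\int z^{-3/2}d\eta_0$. Together with (3.3) this gives $I<\infty$.

For an interval $J$, let $\omega(J)$ be the supremum of $|(\mathbb P_n-P_0)(J')|$ over intervals $J'\subset J$. Apply Bernstein's inequality to the number of observations in $J$, and the Dvoretzky–Kiefer–Wolfowitz inequality conditionally on this number. This yields

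$$P\big(\omega(J)>x\sqrt{\pi/n}\big)\le Ce^{-x/C}\qquad\text{for every }\pi\ge P_0(J)\vee n^{-1}.\tag{3.4}$$

For $H\ge1$ define

$$\Omega_H(z)=\sup_{|\theta|\le H/\sqrt n}\ \sup_{r>0}\Big(1\wedge\frac{z^3}{r^3}\Big)\omega[\theta-r,\theta+r],\qquad \xi_H=\sup_{y\ge1}\frac{n^{3/4}\,\Omega_H(y/\sqrt n)}{y^{3/5}}.$$

Let $z\ge n^{-1/2}$ and $r=2^jz$. Each interval in the definition lies in one of $O(H)$ intervals of length $4r$. Summing (3.4) over these and over $j\ge0$, and then over dyadic $y$, we obtain

$$P\big(\Omega_H(z)>x\sqrt{z/n}\big)\le CHe^{-x/C},\qquad P(\xi_H>x)\le CHe^{-x/C}.\tag{3.5}$$

Let $\mathscr M_H$ be the set of pairs $(\theta,\eta)$ such that $|\theta|\le H/\sqrt n$ and $\eta$ maximizes $L_n(\theta,\cdot)$ over the distributions on $[m_n,\infty)$.

LEMMA 3.1. (i) *If $m_n\to0$ and $\liminf\sqrt n\,m_n>0$, then $(\hat\theta_n,\hat\eta_n)\to(0,\eta_0)$ in probability.*

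(ii) *Assume* (2.2) *and $m_n=O(n^{-1/2})$, and fix $H$. Uniformly over $\mathscr M_H\cup\{(\hat\theta_n,\hat\eta_n)\}$, we have $(\theta,\eta)\to(0,\eta_0)$ in probability and*

$$\big\|(p_\eta(\cdot-\theta)\wedge n^3)^{1/2}-f^{1/2}\big\|=O_P(n^{-1/3}\log n).$$

PROOF. Let $q\le n^3$ be a continuous unimodal subprobability density and $d=\|q^{1/2}-f^{1/2}\|$. The interval $S=\{f\ge n^{-2}\}$ has $P_0(S^c)\lesssim n^{-3/2}$, so it contains all observations with probability tending to one. Following a standard device [van de Geer (2000)], put

$$u=1_S\log\frac{q+f}{2f}.$$

We have $\log x\le2(\sqrt x-1)$, and $|\log x|\lesssim|\sqrt x-1|$ for $x\ge1/2$. These give $P_0u\le-d^2/16+O(n^{-3/2})$ and $P_0u^2\lesssim d^2$. By unimodality, $u$ has total variation $O(\log n)$.

Partition the line into $\lceil n^{1/3}\rceil$ intervals of equal probability, and let $\bar u$ be the conditional expectation of $u$ given the partition. The Cauchy–Schwarz inequality gives $|(\mathbb P_n-P_0)\bar u|\le d\,O_P(n^{-1/3})$. Further, $|(\mathbb P_n-P_0)(u-\bar u)|$ is at most twice the variation of $u$ times the largest $\omega(J)$ over the cells. By (3.4) this is $O_P(n^{-2/3}\log^2n)$. Since $\log(q/f)\le2u$ on $S$, uniformly in $q$,

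$$\mathbb P_n\log(q/f)\le-d^2/16+O_P(n^{-2/3}\log^2n).\tag{3.6}$$

We bound the left side from below for $q=p_\eta(\cdot-\theta)\wedge n^3$. Let $\eta_n$ be $\eta_0$ conditioned on $[m_n,\infty)$. By (3.2), $P_0\log^+(f/p_{\eta_n})\lesssim\eta_0(0,m_n)$. In case (i) the truncation is inactive, and comparison with $(0,\eta_n)$ gives $d\to_P0$.

In case (ii), $\eta_0(0,m_n)=O(n^{-3/2})$, the function $\psi_{\eta_n}$ is odd, and $|\psi'_{\eta_n}|\lesssim1+x^2$. Taylor's formula therefore gives

$$\inf_{|\theta|\le H/\sqrt n}L_n(\theta,\eta_n)\ge L_n(0,\eta_0)-O_P(1).$$

With probability tending to one, no two observations are within $n^{-3}$ of each other, and some $X_k$ has $|X_k|\le n^{-1/2}$. Since $p_\eta(x)\le1/(2|x|)$, the truncation then affects at most one factor of the likelihood. If it affects none, compare with $\eta_n$ as before. Otherwise compare $(\theta,\eta)\in\mathscr M_H$ and $(\hat\theta_n,\hat\eta_n)$ with, respectively,

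$$\big(\theta,(1-n^{-1})\eta_n+n^{-1}\eta\big)\qquad\text{and}\qquad\big(X_k,(1-n^{-1})\eta_n+n^{-1}\delta_{m_n}\big).$$

The competitor has one factor that is at least $n^{-1}$ times the exceptional factor. Its other factors are at least $1-n^{-1}$ times those under $\eta_n$. As $p_{\eta_n}$ is uniformly bounded, $n\mathbb P_n\log(q/f)\ge-O_P(1)$ in every case. Now (3.6) gives the rate.

Finally, $d\to0$ implies $p_\eta(\cdot-\theta)\to f$ in $L_1$, so the median $\theta$ tends to zero. Under $p_\eta$, the variable $\log|X|$ is the sum of $\log Z$, with $Z\sim\eta$, and an independent variable whose characteristic function is analytic. Hence $\eta\to\eta_0$ weakly. □

**4. The mass at small scales.** Fix $|\theta|\le1$. We measure the departure of the sample from uniformity near $\theta$ by the nondecreasing function

$$D(z)=\sup_{r>0}\Big(1\wedge\frac{z^3}{r^3}\Big)\big|\mathbb P_n[\theta-r,\theta+r]-2rf(\theta)\big|.$$

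Bounding each component of $f$ by its maximum or by its second derivative gives, for $|\theta|\le H/\sqrt n$,

$$D(z)\lesssim\Omega_H(z)+b(z),\qquad b(z)=\int\Big(\frac z\zeta\wedge\frac{z^3}{\zeta^3}\Big)d\eta_0(\zeta).\tag{4.1}$$

Under (2.1) the sum of $z^{-3/2}b(z)$ over dyadic $z$ is finite. Under (2.2), $b(z)\lesssim z^3$.

For smooth, even, rapidly decreasing $u$, partial integration gives

$$\Big|\mathbb P_nu(\cdot-\theta)-f(\theta)\int u\Big|\le D(z)\int_0^\infty\Big(1\vee\frac{r^3}{z^3}\Big)|u'(r)|\,dr.\tag{4.2}$$

The last integral is $\lesssim1$ when $u=k(\cdot/z)/p_\eta$, with $\eta\in\mathscr N$, $z\le z_0$, and $k=\phi$ or $k=-(x\phi)'$. For the term containing $k'$, use (3.2). The other term is at most a multiple of $\int_0^\infty(1+r/z)^5\phi(r/z)(1/p_\eta)'\,dr$, because $1/p_\eta$ increases. Integrate by parts and use (3.2) again.

LEMMA 4.1. *Let $|\theta|\le1$, and let $\eta\in\mathscr N$ maximize $L_n(\theta,\cdot)$ over the distributions on $[m,\infty)$. Then*

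$$\eta(0,z]\lesssim D(z),\qquad 0<z\le z_0.$$

*The constant does not depend on $n$, $m$ or the sample.*

PROOF. Write $p=p_\eta$ and $W(z)=\eta(0,z]$. By Lindsay (1983), the function $\Gamma(\zeta)=\mathbb P_n(\phi_\zeta/p)(\cdot-\theta)$ is at most 1 on $[m,\infty)$ and equals 1 on the support of $\eta$.

By (3.1), for a large constant $K\ge2$ we have $\phi_\zeta(x)\le\frac12\phi_{2r}(x)$ whenever $\zeta\le r$ and $|x|>Kr$. Therefore, for $r\ge m$,

$$W(r)=\int_{\zeta\le r}\Gamma\,d\eta\le\mathbb P_n[\theta-Kr,\theta+Kr]+\tfrac12W(r)\Gamma(2r).$$

It follows that, for every $r>0$,

$$W(r)\lesssim r+D(r).\tag{4.3}$$

Since $D$ is nondecreasing, we may assume that $z$ is a support point of $\eta$. By (4.3) we may also assume that $D(z)/z$ is below a small constant. Then $\Gamma(z)=1$ and (4.2) give $f(\theta)\int\phi(x/z)/p(x)\,dx\ge z/2$. If $K$ is large enough, (3.2) shows that the region $|x|>Kz$ contributes at most $z/4$. Hence $p(Kz)\le4\tau$.

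Next, $\Gamma'(z)\le0$, also when $z=m$. Apply (4.2) with $k=-(x\phi)'$ and integrate by parts:

$$\int x\phi(x/z)(1/p)'(x)\,dx=\int\frac{k(x/z)}{p(x)}\,dx\lesssim D(z).$$

The integrand on the left is nonnegative. Let $r\ge0$ be the smallest number with $p(r)\le8\tau$. Then $r\le Kz$ and

$$\int_r^{Kz}x\,(1/p)'(x)\,dx\lesssim D(z).$$

This integral is at least $r/(8\tau)$. So $r\lesssim D(z)$, and (4.3) gives $W(r)\lesssim D(z)$. The integral is also at least $(8\tau)^{-2}\int_r^{Kz}x|p'|\,dx$. For $r<\zeta\le z$ the range contains $[\zeta,2\zeta]$, and $\int_\zeta^{2\zeta}x|\phi_\zeta'|\,dx$ is a positive constant. Thus $\eta(r,z]\lesssim D(z)$ as well. □

LEMMA 4.2. *Assume* (2.2) *and $m_n=O(n^{-1/2})$. Fix $H$ and let $\rho=n^{-1/7}$. Uniformly in $(\theta,\eta)\in\mathscr M_H$ and $|x|\le2\rho$,*

$$p_\eta(x)=\tau+\int_{z\le\rho}\phi_z(x)\,d\eta(z)+o_P(n^{-1/4}).\tag{4.4}$$

*With probability tending to one, for all these pairs and $n^{-1/2}\le r\le\rho$,*

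$$\int_{z\le\rho}\frac{d\eta(z)}{z\vee r}\lesssim\sum_{k\ge0:\,2^kr\le2\rho}\frac{D(2^kr)}{2^kr}\lesssim\xi_Hn^{-1/4}+\rho^2.\tag{4.5}$$

PROOF. Lemmas 3.1 and 4.1 and (4.1) give (4.5). They also give $\eta(0,z]=O_P(z^3)$, uniformly in $\rho\le z\le z_0$.

Hence the even function $p^>=\int_{z>\rho}\phi_z\,d\eta$ has second derivative $O_P(\log n)$. It is therefore constant on $[-2\rho,2\rho]$ up to $O_P(\rho^2\log n)=o_P(n^{-1/4})$.

It remains to identify the constant. On $[\rho,2\rho]$ we have $p_\eta-p^>\le\eta(0,\rho]/\rho=O_P(\rho^2)$ and $f(\theta+x)=\tau+O(\rho^2)$. By Lemma 3.1(ii), at some point of this interval

$$|p_\eta(x)-f(\theta+x)|=O_P(\rho^{-1/2}n^{-1/3}\log n)=O_P(n^{-11/42}\log n).$$

Since $11/42>1/4$, (4.4) follows. □

Because $\phi_z(x)\lesssim1/(z\vee|x|)$, the bound (4.5) controls the integral in (4.4) for $|x|\ge r$.

**5. Efficiency.** Fix a smooth even function $\chi$ with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$. For $0<R\le1$ put

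$$\psi_\eta^{\rm in}=\chi(\cdot/R)\psi_\eta,\qquad \psi_\eta^{\rm out}=\psi_\eta-\psi_\eta^{\rm in},$$

$$\Delta_{n,R}=\mathbb G_n\psi_{\eta_0}^{\rm out},\qquad I_R=\int\big(1-\chi(x/R)\big)\frac{f'^2}{f}\,dx.$$

For fixed $R$, uniformly over any sequence of neighbourhoods shrinking to $(0,\eta_0)$,

$$\sqrt n\,\mathbb P_n\psi_\eta^{\rm out}(\cdot-\theta)=\Delta_{n,R}-(I_R+o(1))\sqrt n\,\theta+o_P(1).\tag{5.1}$$

To see this, let $\alpha_n(x)=\mathbb G_n1_{(-\infty,x]}$. Then $\mathbb G_nu=-\int\alpha_nu'$ and $E|\alpha_n(x)|\lesssim(1+|x|)^{-7/2}$. By (3.3), the derivative of $\psi^{\rm out}_\eta(\cdot-\theta)$ is bounded by $C_R(1+x^2)$, and it converges pointwise as $(\theta,\eta)\to(0,\eta_0)$. Dominated convergence gives $\mathbb G_n\psi_\eta^{\rm out}(\cdot-\theta)=\Delta_{n,R}+o_P(1)$ uniformly. The mean $P_0\psi_\eta^{\rm out}(\cdot-\theta)$ vanishes at $\theta=0$ by symmetry, and its derivative tends to $-I_R$. This proves (5.1).

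LEMMA 5.1. *Fix $H\ge1$ and let $\liminf\sqrt n\,a_n>0$. Let $\eta$ be random distributions on $[a_n,\infty)$ that converge to $\eta_0$ in probability. On the event that $\eta(0,z]\lesssim\Omega_H(z)+b(z)$ for all $z\le z_0$,*

$$\sup_{|h|\le H}\big|\sqrt n\,\mathbb P_n\psi_\eta(\cdot-h/\sqrt n)-\Delta_n+Ih\big|\lesssim A_H+o_P(1).$$

*Here $A_H=\sqrt n\sum_zz^{-2}\Omega_H(z)^2$, and sums over $z$ run through the numbers $2^{-k}z_0\ge a_n$, $k\ge0$.*

PROOF. Let $|\theta|\le H/\sqrt n$. We have

$$\mathbb G_n\psi_\eta^{\rm in}(\cdot-\theta)=-\int\big(\alpha_n(\theta+x)-\alpha_n(\theta)\big)(\psi_\eta^{\rm in})'(x)\,dx.$$

For every $\zeta>0$ the increment of $\alpha_n$ is bounded by $\sqrt n\,\Omega_H(\zeta)(1\vee|x|/\zeta)^3$. Insert (3.3), taking $\zeta=R$ for its first term and $\zeta=z\wedge R$ for the component of scale $z$. This gives

$$|\mathbb G_n\psi_\eta^{\rm in}(\cdot-\theta)|\lesssim\sqrt n\,\Omega_H(R)+\sqrt n\int_{z\le z_0}\frac{\Omega_H(z\wedge R)}{z^2}\,d\eta(z)\lesssim A_H+B_{H,R},\tag{5.2}$$

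where $B_{H,R}=\sqrt n\,\Omega_H(R)+\sqrt n\sum_zz^{-2}b(z)\Omega_H(z\wedge R)$. By (3.5), for large $n$ and all $H\ge1$,

$$EA_H\lesssim\frac{\log^2(2H)}{\sqrt n\,a_n},\qquad EB_{H,R}\lesssim\log(2H)\Big(\sqrt R+\sum_z\frac{b(z)}{z^{3/2}}\sqrt{1\wedge\frac Rz}\Big).\tag{5.3}$$

These constants may depend on a lower bound for $\sqrt n\,a_n$. By dominated convergence, the last bracket tends to zero as $R\to0$, uniformly in $n$.

Since $\psi^{\rm in}_\eta$ is odd, for large $n$,

$$\sqrt n\,|P_0\psi_\eta^{\rm in}(\cdot-\theta)|=\sqrt n\,\Big|\int\psi_\eta^{\rm in}(x)\big(f(x+\theta)-f(x)\big)dx\Big|\le H\|\psi_\eta^{\rm in}\|\,\|f'1_{[-3R,3R]}\|.$$

By (3.3) and (3.5),

$$\|\psi_\eta^{\rm in}\|\lesssim1+\sum_zz^{-3/2}\big(\Omega_H(z)+b(z)\big)=O_P(1),$$

and this bound does not involve $R$. Finally, $I_R\to I$ and $E(\Delta_n-\Delta_{n,R})^2\to0$ as $R\to0$. Combine these facts with (5.1), letting first $n\to\infty$ and then $R\to0$. □

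PROOF OF THEOREM 2.1. Put $\hat h=\sqrt n\,\hat\theta_n$ and $a_n=m_n$. Differentiating the likelihood in $\theta$ gives

$$\mathbb P_n\psi_{\hat\eta_n}(\cdot-\hat\theta_n)=0.\tag{5.4}$$

By Lemmas 3.1 and 4.1, with probability tending to one $\hat\eta_n$ satisfies the mass bound of Lemma 5.1 for every $H\ge|\hat h|\vee1$.

Take $R=1$. By unimodality,

$$P_0\psi_\eta^{\rm in}(\cdot-\theta)=\int_0^\infty\psi_\eta^{\rm in}(x)\big(f(x+\theta)-f(x-\theta)\big)dx$$

has the sign of $-\theta$. Hence (5.1), (5.2) and (5.4) imply

$$(I_1+o_P(1))|\hat h|\lesssim O_P(1)+A_H+B_{H,1},$$

where $H$ is the smallest power of 2 not less than $|\hat h|\vee1$. By (5.3), the series $\sum_{j\ge0}2^{-j/2}(A_{2^j}+B_{2^j,1})$ has bounded expectation. So the right side is $O_P(1)(1+|\hat h|^{1/2})$, and $\hat h=O_P(1)$.

If $\sqrt n\,m_n\to\infty$, then $A_H\to_P0$ for each $H$. Lemma 5.1 and (5.4) now give $I\hat h=\Delta_n+o_P(1)$. □

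**6. A lower bound on the tails.** Assume (2.2) and $m_n=O(n^{-1/2})$. Consistency was proved in Lemma 3.1. Let

$$M(h)=\sup_\eta L_n(h/\sqrt n,\eta)$$

be the profile log likelihood. For very small $m_n$ this function is highly irregular, and we do not try to describe it. A reflection argument first shows that distant values of $h$ are sometimes competitive. We then plant a cluster that makes one of them win.

LEMMA 6.1. *There is a constant $C$ such that the following holds for every large integer $s$ and all large $n$. With probability at least $1/(9s)$, there is an $h_1$ with $|h_1-s|\le1/2$ and*

$$M(h_1)\ge\sup_{-3s\le h\le s}M(h)-\tfrac12Is^2-Cs^{3/2}.\tag{6.1}$$

PROOF. Let $Y(h)=M(h)+I_Rh^2/2$, with $R$ chosen below. The maximum of $Y$ over $|h|\le4s+1/2$ is attained in one of the $8s+1$ intervals $[j-1/2,j+1/2]$. By symmetry there is an integer $j=j_n\in[-4s,0]$ for which this happens with probability at least $1/(8s+1)$. On that event,

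$$\sup_{|h-j|\le1/2}Y(h)\ge\sup_{j\le h\le j+4s}Y(h).\tag{6.2}$$

Let $a=(j+s)/(2\sqrt n)$. Define $X_i'=2a-X_i$ if $|X_i-a|\le3R$, and $X_i'=X_i$ otherwise. In this proof, primes on random quantities refer to the new sample. Its density is $f(x-2a)$ on the reflected interval and $f(x)$ elsewhere. By the Hellinger bound for product measures, the total variation distance between the laws of the two samples is, for large $n$, at most a multiple of

$$s\Big(\int_{-4R}^{4R}f'^2/f\Big)^{1/2}.$$

Choose $R$ so that the distance is at most $s^{-2}$.

Write $\log p_\eta=\ell^{\rm in}+\ell^{\rm out}$, with $\ell^{\rm in}(x)=\int_x^\infty\psi_\eta^{\rm in}$. Both terms are even, and the first vanishes outside $[-2R,2R]$. Thus, for $|\theta-a|\le R$,

$$\ell^{\rm in}\big(X_i'-(2a-\theta)\big)=\ell^{\rm in}(X_i-\theta),\qquad \ell^{\rm out}(X_i'-a)=\ell^{\rm out}(X_i-a).$$

For both samples, expand the sum of the outer terms about $a$ by integrating (5.1). Then maximize over $\eta$, which Lemma 3.1(ii) allows us to restrict to shrinking neighbourhoods of $\eta_0$. Outside an event of probability $s^{-2}+o(1)$, we obtain

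$$\big|Y'(j+s-h)-Y(h)+(h-\sqrt n\,a)(\Delta_{n,R}+\Delta'_{n,R})\big|\le1,\qquad |h|\le5s.$$

The variable $\Delta_{n,R}$ is asymptotically centred normal with variance at most $I$. So $|\Delta_{n,R}|+|\Delta'_{n,R}|\le\sqrt s$, except with probability $O(s^{-2})+o(1)$.

Hence (6.2) implies

$$\sup_{|h-s|\le1/2}Y'(h)\ge\sup_{-3s\le h\le s}Y'(h)-Cs^{3/2}.$$

Since $0\le I_R\le I$, this gives (6.1) for the reflected sample. Returning to the original sample costs a further probability $s^{-2}$. □

PROOF OF (2.3). Fix $0<\varepsilon<1/3$. Choose a continuous, compactly supported function $g$ with

$$\int g=0,\qquad g\ge0\text{ on }[-1,1],\qquad \|g-\phi\|^2\le\varepsilon\|g\|^2.$$

For instance, truncate $\phi$ and subtract a low, wide bump. Constants may now depend on $\varepsilon$ and $g$, but not on $s$. Limits in $n$ are taken with $s$ fixed and large.

Let $\beta=\sqrt s$ and define $\lambda>0$ by

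$$\kappa^2:=\lambda^2\beta\|g\|^2/\tau=(1+3\varepsilon)Is^2.$$

Then $\lambda\beta\le Cs^{5/4}$. For large $n$,

$$\tilde f(x)=f(x)+n^{-1/4}\lambda\,g\big((\sqrt n\,x-s)/\beta\big)$$

is a probability density. Let $Q_n$ be the law of a sample from it. The function $\tilde f/f-1$ tends to zero uniformly, its support shrinks to the origin, and $nP_0(\tilde f/f-1)^2\to\kappa^2$. Thus $\log dQ_n/dP_0^n$ is asymptotically $N(-\kappa^2/2,\kappa^2)$ and asymptotically independent of $\Delta_n$. In particular $Q_n$ is contiguous to $P_0^n$, so Lemmas 3.1(ii) and 4.2 hold under $Q_n$.

Couple the samples as follows. Remove each $X_i$ independently with probability $(1-\tilde f/f)^+(X_i)$, and replace it by a draw from the density proportional to $(\tilde f-f)^+$. Tildes refer to the resulting sample. With probability tending to one, the number $N$ of replacements is at most $Cs^{5/4}n^{1/4}$.

Take $H=5s$. We work on the event where (6.1) holds and $\xi_H\le s^{1/4}$, discarding events of probability $o(1)$. By (3.5), its probability is eventually at least $1/(10s)$.

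*Centres away from the cluster.* Let $-3s\le h\le(1-\varepsilon)s$, and let $\eta$ attain $\tilde M(h)$. All removed and added points are at distance at least $r=\varepsilon s/(2\sqrt n)$ from $h/\sqrt n$. We have $\tilde D\le D+N/n$ and $N/(nr)\le Cs^{1/4}n^{-1/4}$. By (4.4) and (4.5), the fitted density at all these points is within $Cs^{1/4}n^{-1/4}$ of $\tau$. Undoing the $N$ replacements gives

$$\tilde M(h)\le M(h)+Cs^{3/2}.\tag{6.3}$$

*The centre $h_1$.* Let $\theta=h_1/\sqrt n$, let $\eta$ attain $M(h_1)$, and write $p=p_\eta$. By Lemma 4.2,

$$p\ge\tau-o_P(n^{-1/4})\ \text{ for }|x|\le2\rho,\qquad p\le\tau+Cs^{1/4}n^{-1/4}\ \text{ for }n^{-1/2}\le|x|\le2\rho.\tag{6.4}$$

No removed point is within $n^{-1/2}$ of $\theta$, since $g\ge0$ on $[-1,1]$. Therefore

$$\tilde L_n(\theta,\eta)\ge M(h_1)-Cs^{3/2}.\tag{6.5}$$

Now replace $\eta$ by $(1-w)\eta+w\delta_\zeta$, where $\zeta=\beta/\sqrt n$ and $w=n^{-3/4}\lambda\beta$. This is allowed because $\zeta\ge m_n$ for large $s$. Put $v=(\phi_\zeta/p)(\cdot-\theta)$. By (3.2), $wv\to0$ uniformly. So the log likelihood increases by at least

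$$nw(\mathbb P_nv-1)+nw(\tilde{\mathbb P}_n-\mathbb P_n)v-\big(\tfrac12+o(1)\big)nw^2(\tilde{\mathbb P}_nv^2+1).\tag{6.6}$$

For the first term use $\tau/p\ge2-p/\tau$ and $\int\phi_\zeta\phi_z\lesssim1/(z\vee\zeta)$. Lemma 4.2 then gives $\tau\int v\ge1-Cs^{1/4}n^{-1/4}$. Here and below, points farther than $2\rho$ from $\theta$ contribute exponentially little. Also $f(\theta)=\tau+O(n^{-1})$ and $D(\zeta)/\zeta\le Cs^{1/4}n^{-1/4}$. By (4.2), the first term is at least $-Cs^{3/2}$.

For the second term use the coordinate $y=(\sqrt n\,x-s)/\beta$. The added and removed points have intensities $n^{1/4}\lambda\beta g^+(y)$ and $n^{1/4}\lambda\beta g^-(y)$. Uniformly in $h_1$,

$$w\phi_\zeta(x-\theta)=n^{-1/4}\lambda\big(\phi(y)+O(1/\beta)\big).$$

Drop the added points with $|y|<2/\beta$, whose contribution is nonnegative. At the remaining points $p=\tau+o_P(1)$, by (6.4). By the law of large numbers, the second term is at least

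$$\frac{\lambda^2\beta}{\tau}\Big(\int\phi g-\frac C\beta\Big)-o_P(1).$$

For the third term, (6.4) and (4.2) with $u=\phi_\zeta^2$ give $nw^2\tilde{\mathbb P}_nv^2\le\lambda^2\beta\|\phi\|^2/\tau+o_P(1)$. Also $nw^2\to0$.

Thus (6.6) is at least

$$\frac{\lambda^2\beta}{2\tau}\big(\|g\|^2-\|g-\phi\|^2\big)-Cs^{3/2}\ge\tfrac12(1+\varepsilon)Is^2-Cs^{3/2}.$$

Combine this with (6.1), (6.3) and (6.5). For large $s$, the function $\tilde M$ has no maximizer in $[-3s,(1-\varepsilon)s]$. If $E_n$ is the set of samples with this property, then $\liminf Q_n(E_n)\ge1/(10s)$.

*Change of measure.* We finish in the manner of Bahadur (1960). Let $P_n^*$ be the law of a sample from $f(\cdot+s/\sqrt n)$. By translation,

$$P_n^*(E_n)\le P\big(\sqrt n|\hat\theta_n|>(2-\varepsilon)s\big).$$

By local asymptotic normality and Le Cam's third lemma, $\Lambda_n=\log dQ_n/dP_n^*$ converges under $Q_n$ to $N(\sigma^2/2,\sigma^2)$, where $\sigma^2=\kappa^2+Is^2=(2+3\varepsilon)Is^2$. With $K=\sigma^2/2+s^{3/2}$, for large $s$ and then large $n$,

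$$P_n^*(E_n)\ge e^{-K}\big(Q_n(E_n)-Q_n(\Lambda_n>K)\big)\ge\frac{e^{-K}}{20s}.$$

Take $s=\lceil t/(2-\varepsilon)\rceil$, let $t\to\infty$, and then let $\varepsilon\to0$. □

**7. An upper bound on the tails.** Assume (2.2), and let $\sqrt n\,m_n$ be bounded above and bounded below by $c>0$. Constants may depend on $c$.

PROOF OF (2.4). Fix a large integer $t$, and put $H=t^2$ and $T=t^{12}$. We work on the event

$$t\le\hat h\le t+1,\qquad \xi_H\le t^3,\qquad |\Delta_n|\le It^2.$$

By (3.5), the last two conditions fail with limiting probability at most $Ct^2e^{-t^3/C}$. Write

$$p_{\hat\eta_n}=(1-w)p_{\eta^*}+u,\qquad u=\int_{z\le T/\sqrt n}\phi_z\,d\hat\eta_n(z),\qquad w=\int u,$$

where $\eta^*$ is $\hat\eta_n$ conditioned on $(T/\sqrt n,\infty)$. By Lemma 4.1, $w=O_P(n^{-3/4})$. Hence $\sup u=O_P(n^{-1/4})$ and $n\|u\|^2=O_P(1)$. We bound in two ways the gain

$$G=L_n(\hat\theta_n,\hat\eta_n)-L_n(\hat\theta_n,\eta^*).$$

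Apply Lemma 5.1 to $\eta^*$ with $a_n=T/\sqrt n$. Here $A_H\lesssim\xi_H^2T^{-4/5}$, so $HA_H\lesssim t^{-8/5}$. Integrate the expansion from $\hat h$ to $\Delta_n/I$. Since $(\hat\theta_n,\hat\eta_n)$ maximizes the likelihood,

$$G\ge\tfrac12I(\hat h-\Delta_n/I)^2-1-o_P(1).\tag{7.1}$$

On the other hand, $G=n\mathbb P_n\log(1+v)$ with $v=u/p_{\eta^*}-w$, where functions are evaluated at $x-\hat\theta_n$. By (3.2), $\sup|v|\to_P0$, and $u/p_{\eta^*}$ is exponentially small outside $[-2\rho,2\rho]$. On this interval, Lemma 4.2 gives

$$\tau-o_P(n^{-1/4})\le p_{\eta^*}\le\tau+o_P(1).$$

By (4.2), $n\mathbb P_nu=O_P(n^{1/4})$ and $n\mathbb P_nu^2=n\tau\|u\|^2+o_P(1)$. Moreover $P_0u\le\tau w$. Expanding the logarithm, we find

$$G\le\frac n\tau(\mathbb P_n-P_0)u-\frac n{2\tau}\|u\|^2+o_P(1)\le\tfrac12Z_n^2+o_P(1).\tag{7.2}$$

Here

$$Z_n=\sup_k\int k\,dV_n,\qquad V_n(y)=n^{1/4}\tau^{-1/2}\big(\alpha_n(y/\sqrt n)-\alpha_n(0)\big).$$

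The supremum is over all functions $k(y)=\int\phi_z(y-h)\,d\nu(z)$ with $\|k\|\le1$, $h\in[t,t+1]$ and $\nu$ a finite positive measure on $[c,T]$. By (7.1) and (7.2), apart from an event of probability $o(1)$,

$$Z_n+\Delta_n/\sqrt I\ge\sqrt I\,t-2.\tag{7.3}$$

The local empirical process $V_n$ converges in law, uniformly on compacts, to two-sided Brownian motion $V$. Jointly, $\Delta_n$ converges to an independent $N(0,I)$ variable $\Delta$. We have $EV_n(y)^2\le|y|$, and the derivatives $k'$ have a common exponentially decreasing envelope. Partial integration therefore shows that $(Z_n,\Delta_n)$ converges in law to $(Z,\Delta)$, with $Z=\sup_k\int k\,dV$.

To bound $EZ$, split $\nu$ into $O(\log T)$ parts, each supported on an interval $[z,2z]$. By positivity each corresponding part $k_z$ has norm at most 1, and hence mass $\lesssim\sqrt z$. Thus $|k_z'(y)|\lesssim z^{-3/2}e^{-|y-t|/(8z)}$, and

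$$E\sup_k\Big|\int k_z\,dV\Big|\lesssim z^{-3/2}\int e^{-|y-t|/(8z)}\,E|V(y)-V(t)|\,dy\lesssim1.$$

Consequently $EZ\lesssim\log t$.

The variable $Z+\Delta/\sqrt I$ is the supremum of a centred Gaussian process with variances at most 2. By Borell's inequality [van der Vaart and Wellner (1996), Proposition A.2.1], it exceeds its mean by $x$ with probability at most $2e^{-x^2/4}$. In view of (7.3),

$$\limsup_{n\to\infty}P(t\le\hat h\le t+1)\le2\exp\big(-\tfrac14(\sqrt I\,t-C\log t)^2\big)+Ct^2e^{-t^3/C}.$$

The same argument applies to $-\hat h$. Since $\hat h$ is tight by Theorem 2.1, we may sum these bounds over the integers beyond any given level. This gives (2.4) and completes the proof of Theorem 2.2. □
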